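# Contrastive Learning in Polynomial Time Below the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly linearly many labeled triplets suffice to learn a low-dimensional distance or a tree metric on $n$ points, but the known guarantee needs an oracle for an intractable optimization problem. For arbitrary distributions of triplets, the best polynomial-time bound we know of is $\tilde O(n^2)$, and it makes no use of the geometry. We give a polynomial-time agnostic learner that uses $\tilde O(n^{5/3})$ triplets for $\ell_1$- and $\ell_\infty$-distances in any fixed dimension and for weighted tree metrics. It makes no assumption on the distribution, the noise, the margin or the precision of the coordinates. When the coordinates have polylogarithmically many bits, the bound improves to $\tilde O(n^{3/2})$, and this exponent is optimal under the standard noisy XOR assumption. Under the same assumption, quadruplets require $n^{2-o(1)}$ samples even on the line. Thus triplets and quadruplets are equivalent statistically, but differ polynomially for efficient learners.

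## 1 Introduction

Contrastive learning infers a notion of similarity from comparisons of the form "$x$ is closer to $y$ than to $z$". Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev (2024) determined how many comparisons are needed when they come from an arbitrary distribution over $n$ points. General distances require $\Theta(n^2)$ samples. For $\ell_p$-distances with integer $p$ in fixed dimension, and for tree metrics, $\tilde\Theta(n)$ samples are enough. The same bounds hold for quadruplets, which compare two unrelated pairs.

One of their motivations is the computational cost of training. Their learner, however, must find a best-fitting embedding, which is intractable in general. The efficient alternative treats all pairwise distances as unrelated unknowns and learns their order, at a cost of $\tilde O(n^2)$ samples (Hazan et al., 2012). Efficient learners that use fewer samples rely on a margin, a noise model or a special sampling scheme. This paper shows that geometry helps an efficient learner without any of these.

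### 1.1 Our Results

We study the following question.

> *How many contrastive samples does a polynomial-time learner need?*

The learner may output any classifier of triplets. Its error must be at most $\epsilon^*+\epsilon$, where $\epsilon^*$ is the best error of a distance in the class. In this section $\epsilon$ and the failure probability are small constants.

**Table 1.** Agnostic sample complexity. The second column is due to Alon et al. (2024). The lower bounds use Assumption 2.7.

| Setting | Unbounded time | Polynomial time: lower bound | Polynomial time: upper bound |
|---|---|---|---|
| $\ell_1$ (fixed $d$), trees | $\tilde\Theta(n)$ | $n^{3/2-o(1)}$, Thm. 3.1 | $\tilde O(n^{5/3})$, Cor. 3.3 |
| Same, $\mathrm{polylog}\,n$ bits | $\tilde\Theta(n)$ | $n^{3/2-o(1)}$, Thm. 3.1 | $\tilde O(n^{3/2})$ (matching), Cor. 3.3 |
| Same, quadruplets | $\tilde\Theta(n)$ | $n^{2-o(1)}$, Thm. 4.2 | $\tilde O(n^2)$ (known) |
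| $\ell_1,\ell_2$ with $d=n^\beta$, $0<\beta<1$ | $\tilde\Theta(n^{1+\beta})$ | $\Omega(n^2)$, Thm. 4.3 | $\tilde O(n^2)$ (known) |

Our main result allows arbitrary real coordinates and edge lengths.

**Theorem 1.1 (Subquadratic learning (informal), full statement: Corollary 3.3).** *Tree metrics, and $\ell_1$- and $\ell_\infty$-distances in fixed dimension, are agnostically learnable in polynomial time from $\tilde O(n^{5/3})$ triplets under every distribution.*

The theorem also covers polyhedral norms, graphs of bounded treewidth, and distances computed from two embeddings by a ReLU network of fixed size. With bounded precision we determine the exponent.

**Theorem 1.2 (Optimal exponent (informal), full statement: Theorem 3.1 and Corollary 3.3).** *If the coordinates or edge lengths have $\mathrm{polylog}\,n$ bits, then $\tilde O(n^{3/2})$ triplets suffice. If noisy 3-XOR is hard, no smaller exponent is possible.*

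The bit bound can be replaced by a separation of $1+2^{-\mathrm{polylog}\,n}$ between the compared distances (Theorem 4.1). For quadruplets, no polynomial saving over $n^2$ is possible under the same family of assumptions (Theorem 4.2). Our upper bounds do not cover the Euclidean distance in dimension $d\ge2$.

**Outline of the techniques.** For the distances above, a triplet label decomposes into tests $a_x+b_y+c_z>0$, each multiplied by unknown functions of the individual points. By boosting, it suffices to detect and exploit a correlation with one such test.

Fix an anchor $x$ and give its sample $(x,y,z)$ the score $s=b_y+c_z$. The test is a threshold on $s$. Both the threshold and the scale of the scores vary with $x$, and there may be polynomially many scales. We eliminate both by using *another sample with the same anchor as the threshold*.

Take three samples with a common anchor, with scores $s,s',s''$. Multiply the labels of the first two by $\mathbf 1[s\ge s'']\mathbf 1[s'\ge s'']$. The expectation is a Cramér–von Mises statistic. It is an average of squares, so different anchors cannot cancel, and it is large whenever some threshold correlates with the labels. Next apply the rearrangement of Fredman (1976):
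$$b_y+c_z\ge b_{y''}+c_{z''}\iff b_y-b_{y''}\ge c_{z''}-c_z .$$
The statistic becomes a matrix with rows $(y,y',y'')$ and columns $(z,z',z'')$. This matrix has polylogarithmic complexity whatever the real numbers are. With $\Delta$ samples per anchor we observe $n\Delta^3$ entries in $n^3$ rows, which suggests $\Delta=n^{2/3}$. The entries are dependent and arbitrarily distributed, and we prove that this count is nevertheless correct. With bounded precision, a Fourier character replaces the third sample and $\Delta=n^{1/2}$ suffices.

### 1.2 Other Previous Work

Jain et al. (2016) analyze convex estimators for uniformly sampled noisy triplets. Fan et al. (2020) approximate complete instances on the line. Shen (2025) gives an efficient learner for linear representations with a margin. Arvanitakis et al. study limits on the accuracy of embeddings (2026a), the VC dimension with a margin (2026b), and tree reconstruction from random quartets (2026c).

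The closest work is that of Daniely, Linial and Shalev-Shwartz (2013) on halfspaces over 3-sparse vectors. They prove a conditional lower bound with exponent $3/2$, give an efficient learner with exponent $2$, and conjecture that $3/2$ is attainable. Our lower bounds adapt their reduction and that of Daniely (2016).

Pairing constraints that share a variable is standard in XOR refutation and tensor completion (Allen et al., 2015; Barak and Moitra, 2016). Our treatment of frequent pairs follows the semi-random refutation of Abascal et al. (2021), and our degree normalization follows Hsieh et al. (2023). The $n^{3/2}$ bound builds directly on these ideas. The reference-sample argument that removes all dependence on precision is, to our knowledge, new. Grønlund and Pettie (2014) used Fredman's rearrangement to obtain subquadratic decision trees for 3SUM.

## 2 Preliminaries

Let $|V|=n\ge2$. A sample is a triplet $e=(x,y,z)\in V^3$ with a label $\ell\in\{\pm1\}$, drawn from an unknown distribution $\mathcal D$. We call $x$ the *anchor* and $y,z$ the *candidates*. A distance $\rho$ defines the classifier $h_\rho(e)=1$ if $\rho(x,y)<\rho(x,z)$, and $h_\rho(e)=-1$ otherwise. Write $\mathrm{err}(h)=\Pr[h(e)\ne\ell]$.

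**Definition 2.1 (Agnostic learning).** An algorithm *learns* a class $\mathcal H$ of classifiers if, for every $\mathcal D$, with probability at least $1-\delta$ it outputs a table $\hat h:V^3\to\{\pm1\}$ with $\mathrm{err}(\hat h)\le\min_{h\in\mathcal H}\mathrm{err}(h)+\epsilon$. Quadruplet learning is defined in the same way, with classifiers that compare $\rho(x,y)$ to $\rho(z,w)$.

A *comparison* is a condition $p(x)<q(y)$ or $p(x)\le q(y)$, where $p$ and $q$ are arbitrary real functions.

**Definition 2.2 (Piecewise additive distance).** A function $\rho:V^2\to\mathbb R$ is *$(J,K)$-additive* if $V^2$ has a partition into at most $J$ pieces, each a conjunction of at most $K$ comparisons, such that $\rho(x,y)=a_j(x)+b_j(y)$ on piece $j$. It has *$B$ bits* if all $a_j,b_j$ take integer values in $[-2^B,2^B]$.

The learner is given only $J$, $K$ and, if applicable, $B$.

**Lemma 2.3.** *Tree metrics are $(O(\log n),3)$-additive. The $\ell_1$- and $\ell_\infty$-distances in $\mathbb R^d$ are $(O(\log n)^{d},4d)$-additive. In these cases one can take $a_j,b_j\ge0$. If the edge lengths or coordinates are integers of $B$ bits, the decomposition has $O(B+\log(nd))$ bits, where $d=1$ for trees.*

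The proof and further examples are in Appendix B.

**Weight and atoms.** The *weight* of a function of several variables is the least $\sum_i|\lambda_i|$ over its representations $\sum_i\lambda_i\pi_i$, where each $\pi_i$ is a product of $[-1,1]$-valued functions of single variables. Weight is submultiplicative. We view a matrix as a function of its row and its column. Throughout, $L=\lceil\log_2(2n^3)\rceil+1$.

**Lemma 2.4 (Folklore).** *The indicator of a comparison between two variables, each taking at most $n^3$ values, has weight at most $L$.*

*Proof.* Replace the values of $p$ and $q$ by their ranks in the union of the two ranges, written with $L-1$ bits. Then $\mathbf 1[p<q]$ is the sum, over bit positions, of the indicator that the preceding bits agree, $p$ has a $0$ and $q$ has a $1$. For a non-strict comparison add $\mathbf 1[p=q]$. The indicator that two strings $P,P'$ agree is $\mathbb E_\chi[\chi(P)\chi(P')]$ for a uniformly random sign function $\chi$. So each term has weight at most $1$. ∎

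An *atom* is a function
$$\varphi(x,y,z)=\xi(x)\,\eta(y)\,\zeta(z)\,\mathbf 1[a_x+b_y+c_z>0],$$
where $\xi,\eta,\zeta:V\to[-1,1]$ and $a,b,c\in\mathbb R^V$. It is a *$B$-bit atom* if $a,b,c$ take integer values in $[-2^B,2^B]$. Let $\mathcal H_\Lambda$ be the class of classifiers of the form $\sum_i\lambda_i\varphi_i$, with atoms $\varphi_i$ and $\sum_i|\lambda_i|\le\Lambda$. Define $\mathcal H_{\Lambda,B}$ likewise with $B$-bit atoms.

**Matrix tools.** Let $\|X\|$ be the spectral norm, and let $\|X\|_{\infty\to1}=\max_{u,v\in[-1,1]^N}u^\top Xv$.

**Fact 2.5 (Alon and Naor, 2006).** *There is an absolute constant $c\in(0,1)$ and a polynomial-time algorithm that, given a matrix $X$, finds sign vectors $u,v$ with $u^\top Xv\ge c\|X\|_{\infty\to1}$.*

**Fact 2.6 (Tropp, 2015, Theorem 4.1.1).** *Let $X_i$ be $N\times N$ matrices with $\|\sum X_iX_i^\top\|\le S$ and $\|\sum X_i^\top X_i\|\le S$. For independent uniform signs $\sigma_i$, we have $\mathbb E\|\sum\sigma_iX_i\|\le\sqrt{2S\ln(2N)}$.*

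Only our lower bounds use the next assumption, which goes back to Feige (2002) and Alekhnovich (2003).

**Assumption 2.7 (Noisy XOR).** *Fix $k\ge3$ and $\beta>0$. A clause consists of independent uniform indices $i_1,\dots,i_k\in[M]$ and a sign $s$. In the null case $s$ is uniform. In the planted case $s=\prod_j\psi(i_j)$ for a fixed uniformly random $\psi\in\{\pm1\}^M$, and each $s$ is flipped independently with probability $0.01$. Given $M^{k/2-\beta}$ clauses, every polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.*

## 3 Contrastive Learning in Polynomial Time

We begin with the lower bound, which is proved in Appendix A.

**Theorem 3.1 (Lower bound).** *Under Assumption 2.7 with $k=3$, for every $\beta>0$, no polynomial-time algorithm learns distances on the line with $\epsilon=\delta=0.1$ from $O(n^{3/2-\beta})$ triplets. This holds even for integer coordinates of constant size. It also holds for tree metrics, and for every $\ell_p$-distance in every dimension.*

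**Theorem 3.2 (Upper bound).** *The class $\mathcal H_\Lambda$ can be learned from*
$$n^{5/3}\cdot\mathrm{poly}(\Lambda,\log n,1/\epsilon)\cdot\log(2/\delta)$$
*samples. The class $\mathcal H_{\Lambda,B}$ can be learned from*
$$n^{3/2}\cdot\mathrm{poly}(\Lambda,B,\log n,1/\epsilon)\cdot\log(2/\delta)$$
*samples. Both algorithms run in time polynomial in the stated sample bound.*

**Corollary 3.3.** *The first bound holds for $(J,K)$-additive distances, and the second for those with $B$ bits, with $\Lambda=2J^2L^{2K}+1$. In particular, $\Lambda=(\log n)^{O(1)}$ for tree metrics, and $\Lambda=(\log n)^{O(d)}$ for $\ell_1$ and $\ell_\infty$ in $\mathbb R^d$.*

*Proof.* Let $I_j$ be the indicator of piece $j$. Then
$$h_\rho(x,y,z)=-1+2\sum_{j,j'}I_j(x,y)\,I_{j'}(x,z)\,\mathbf 1\big[a_{j'}(x)-a_j(x)-b_j(y)+b_{j'}(z)>0\big].$$
By Lemma 2.4, each product $I_jI_{j'}$ has weight at most $L^{2K}$. The constant $1$ is an atom. So $h_\rho\in\mathcal H_\Lambda$, and $h_\rho\in\mathcal H_{\Lambda,B+1}$ if $\rho$ has $B$ bits. Now apply Lemma 2.3. ∎

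The exponents therefore remain $5/3+o(1)$ and $3/2+o(1)$ for all $d=o(\log n/\log\log n)$.

We prove Theorem 3.2 in three stages: a learner for bilinear predictors, a weak learner for atoms, and boosting. In the first two stages a sample is a pair $(e,r)$ with a real label $r\in[-1,1]$.

### Learning bilinear predictors

The next lemma shows that fewer samples are needed when each triplet is spread over many rows and columns of a matrix.

**Lemma 3.4.** *Suppose each triplet $e$ has a known $N\times N$ matrix $W_e$. Suppose the absolute values of its entries sum to at most $1$ in total, and to at most $w$ in each row and each column. Let $\bar W=\mathbb E[rW_e]$. From $m$ samples one can compute in polynomial time a function $g:V^3\to[-1,1]$ whose correlation $\mathbb E[rg(e)]$ has expectation at least*
$$c\,\|\bar W\|_{\infty\to1}-12\sqrt{Nw\ln(2N)/m}.$$

*Proof.* Let $W_i=r_iW_{e_i}$ and $\hat W=\frac1m\sum_iW_i$. Apply Fact 2.5 to $\hat W$ and output $g(e)=u^\top W_ev$. Then
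$$\mathbb E[rg(e)]=u^\top\bar Wv\ge c\|\bar W\|_{\infty\to1}-2\|\hat W-\bar W\|_{\infty\to1}.$$
By symmetrization, $\mathbb E\|\hat W-\bar W\|_{\infty\to1}\le\frac2m\mathbb E\|\sum_i\sigma_iW_i\|_{\infty\to1}$.

Condition on the samples and define diagonal matrices $R$ and $C$ by
$$R_Y=\frac mN+\sum_{i,Z}|W_i(Y,Z)|,\qquad C_Z=\frac mN+\sum_{i,Y}|W_i(Y,Z)|.$$
Both have trace at most $2m$. Hence, with $X_i=R^{-1/2}W_iC^{-1/2}$,
$$\Big\|\sum_i\sigma_iW_i\Big\|_{\infty\to1}\le2m\Big\|\sum_i\sigma_iX_i\Big\|.$$
For any vector $f$, the Cauchy–Schwarz inequality in each column gives
$$\sum_i\|X_i^\top f\|_2^2\le\sum_{i,Z}\frac{w}{C_Z}\sum_Y|W_i(Y,Z)|\frac{f_Y^2}{R_Y}\le\frac{Nw}{m}\|f\|_2^2 .$$
The same holds with rows and columns exchanged. Fact 2.6 now gives $\mathbb E\|\hat W-\bar W\|_{\infty\to1}\le4\sqrt{2Nw\ln(2N)/m}$. The lemma follows since $8\sqrt2<12$. ∎

### A weak learner for atoms

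We first show that a random score is a useful threshold, at any scale.

**Lemma 3.5.** *Let $\mu$ be a finitely supported measure on $\mathbb R$, and let $\nu$ be a signed measure with $|\nu|\le\mu$. If $|\nu((a,\infty))|=D$ for some $a$, then*
$$\int\nu([s,\infty))^2\,d\mu(s)\ge D^3/8 .$$

*Proof.* Assume $D>0$. Consider the support points $s>a$ with $\mu((a,s))<D/2$. Since $\mu((a,\infty))\ge D$, these points have total mass at least $D/2$. Each of them satisfies $|\nu([s,\infty))|\ge D-\mu((a,s))\ge D/2$. ∎

For $0<\gamma\le1$, set
$$t=3,\quad\theta=\frac{\gamma^3}{216L^2}\qquad\text{for arbitrary atoms,}$$
$$t=2,\quad\theta=\frac{\gamma^2}{9L(B+4)^2}\qquad\text{for $B$-bit atoms.}$$
In both cases $\theta\le\gamma/(3L)$.

**Lemma 3.6.** *There is an algorithm that uses $n^{2-1/t}\mathrm{poly}(\log n,1/\theta)$ samples, runs in time polynomial in this number, and outputs three functions $V^3\to[-1,1]$. If some atom of the relevant kind has $|\mathbb E[r\varphi(e)]|\ge\gamma$, then with probability at least $c\theta/16$ one of the outputs $g$ has $\mathbb E[rg(e)]\ge c\theta/8$.*

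*Proof.* Let $\Delta=\lceil n^{1-1/t}\rceil$ and $p_0=\theta/(4n)$. Choose an integer $\kappa=O(\log(n/\theta))$ such that
$$n^2e^{-8\kappa}\le\frac12,\qquad ne^{-\kappa}+\frac{2n^2}{\kappa!}\le\frac\theta4,$$
and let $m_0=\lceil8\kappa\Delta/p_0\rceil$.

**The algorithm.**

1. Draw $m_0$ samples. Call a pair $(x,y)$ *heavy* if one of these samples has anchor $x$ and has $y$ as either candidate. Otherwise call it *light*. Partition the triplets $(x,y,z)$ into three sets. In $E_1$ the pair $(x,y)$ is heavy. In $E_2$ it is light and $(x,z)$ is heavy. In $E_3$ both pairs are light.

2. Draw $m_0$ more samples. For each anchor, arrange its first $(t-1)\Delta$ samples into $t-1$ lists of length $\Delta$. Call $x$ *usable* if its lists are full and, for each light pair $(x,y)$, the point $y$ is a candidate in at most $\kappa$ entries of each list.

3. Apply Lemma 3.4 with fresh samples to each of the three matrix families below.

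In the first family, rows are heavy pairs and columns are points. For $e\in E_1$, the matrix $W_e$ has a single $1$, at position $((x,y),z)$. For all other $e$ it is zero. The second family is the same for $E_2$, with $y$ and $z$ exchanged. After padding to square matrices, both families have $w=1$ and $N\le\min(2m_0,n^2)$.

In the third family, rows and columns are indexed by $V^t$. Let $[Y;Z]$ denote the matrix with a single $1$ at position $(Y,Z)$. For $e=(x,y,z)$ with $x$ usable, put
$$W_e=\frac1{\Delta^2}\sum_{(e',r')}\sum_{e''}r'\,\mathbf 1[e,e',e''\in E_3]\;\big[(y,y',y'');(z,z',z'')\big]\qquad(t=3),$$
$$W_e=\frac1{\Delta}\sum_{(e',r')}r'\,\mathbf 1[e,e'\in E_3]\;\big[(y,y');(z,z')\big]\qquad(t=2).$$
Here $e'=(x,y',z')$, with label $r'$, ranges over the first list of $x$, and $e''=(x,y'',z'')$ ranges over the second. If $x$ is not usable, put $W_e=0$. Usability allows us to take $w=(\kappa/\Delta)^{t-1}$, so
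$$Nw=n^t(\kappa/\Delta)^{t-1}\le\kappa^{t-1}n^{2-1/t}.$$

Thus for each family, $n^{2-1/t}\mathrm{poly}(\log n,1/\theta)$ samples make the error term in Lemma 3.4 at most $c\theta/4$.

**Most anchors are usable.** Call an anchor *frequent* if its probability is at least $p_0$. With probability at least $1-n^2e^{-8\kappa}\ge1/2$, every anchor–candidate pair of probability at least $p_0/\Delta$ is heavy. From now on, fix an outcome of Step 1 with this property.

A frequent anchor $x$ has at least $8\kappa\Delta$ samples in Step 2 in expectation. By the Chernoff bound, its lists are full except with probability $e^{-\kappa}$. If $(x,y)$ is light, then a sample with anchor $x$ has candidate $y$ with probability at most $1/\Delta$. So $y$ occurs more than $\kappa$ times in a list with probability at most $\binom\Delta\kappa\Delta^{-\kappa}\le1/\kappa!$. The infrequent anchors have total probability at most $\theta/4$. Therefore, over Step 2 and a fresh sample,
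$$\Pr[x\text{ is not usable}]\le\theta/2.\tag{1}$$

**One family carries a signal.** We claim that for one of the three families,
$$\mathbb E\,\|\bar W\|_{\infty\to1}\ge\theta/2,\tag{2}$$
where the expectation is over Step 2. Choose $i$ with $|\mathbb E[r\varphi\mathbf 1_{E_i}]|\ge\gamma/3$.

Suppose $i=1$. The matrix with rows $(x,y)$, columns $z$ and entries
$$\xi(x)\eta(y)\cdot\zeta(z)\cdot\mathbf 1[a_x+b_y>-c_z]$$
has weight at most $L$. Its inner product with $\bar W$ is $\mathbb E[r\varphi\mathbf 1_{E_1}]$. Hence $\|\bar W\|_{\infty\to1}\ge\gamma/(3L)\ge\theta$. The case $i=2$ is symmetric.

Suppose $i=3$. Write $s(e)=b_y+c_z$. For each anchor of positive probability, define measures on $\mathbb R$ by
$$\mu_x(S)=\Pr[e\in E_3,\ s(e)\in S\mid x],$$
$$\nu_x(S)=\mathbb E\big[r\,\eta(y)\zeta(z)\,\mathbf 1[e\in E_3,\ s(e)\in S]\mid x\big].$$
Then $|\nu_x|\le\mu_x$. Since $|\xi|\le1$, the numbers $D_x=|\nu_x((-a_x,\infty))|$ satisfy
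$$\mathbb E_xD_x\ge\gamma/3.\tag{3}$$

For the analysis, generate Step 2 by first drawing the anchors, and then reading each anchor's samples from an independent infinite sequence of conditional samples. Use these sequences to complete all lists. Let $W_e^\circ$ be given by the formula for $W_e$, whether or not $x$ is usable. Conditional on $x$, the samples $e,e',e''$ in each summand are then independent.

*Arbitrary atoms.* Consider the matrix
$$A(Y,Z)=\eta(y)\eta(y')\zeta(z)\zeta(z')\;\mathbf 1[b_y-b_{y''}\ge c_{z''}-c_z]\;\mathbf 1[b_{y'}-b_{y''}\ge c_{z''}-c_{z'}].$$
By Lemma 2.4 its weight is at most $L^2$. Its two indicators say that $s(e)\ge s(e'')$ and $s(e')\ge s(e'')$. Conditional independence, Lemma 3.5, Jensen's inequality and (3) give
$$\mathbb E\big[r\langle W^\circ_e,A\rangle\big]=\mathbb E_x\int\nu_x([s,\infty))^2\,d\mu_x(s)\ge\frac{\mathbb E_xD_x^3}{8}\ge\frac{\gamma^3}{216}.$$

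*$B$-bit atoms.* Let $Q=2^{B+4}$ and $\omega=\exp(2\pi\sqrt{-1}/Q)$. The integer $a_x+b_y+c_z$ has absolute value at most $Q/4$. So it is positive exactly when its residue modulo $Q$ lies in $\{1,\dots,Q/2\}$. The absolute values of the Fourier coefficients of this interval sum to at most
$$\frac12+\sum_{\lambda=1}^{Q-1}\frac1{Q\sin(\pi\lambda/Q)}\le\frac12+\sum_{\lambda=1}^{Q/2}\frac1\lambda\le B+4 .$$
Put $\hat\nu_x(\lambda)=\int\omega^{\lambda s}\,d\nu_x(s)$. Translation by $a_x$ changes only the phases of the coefficients. Hence (3) yields a single $\lambda$ with $\mathbb E_x|\hat\nu_x(\lambda)|\ge\gamma/(3(B+4))$. The matrix
$$A(Y,Z)=\eta(y)\eta(y')\zeta(z)\zeta(z')\cos\Big(\frac{2\pi\lambda}{Q}\big((b_y-b_{y'})+(c_z-c_{z'})\big)\Big)$$
has weight at most $2\le L$, and
$$\mathbb E\big[r\langle W^\circ_e,A\rangle\big]=\mathbb E_x|\hat\nu_x(\lambda)|^2\ge\frac{\gamma^2}{9(B+4)^2}.$$

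In either case, expanding $A$ into products gives fixed vectors $u,v\in[-1,1]^N$ with $\mathbb E[r\,u^\top W_e^\circ v]\ge\theta$. We have $|r\,u^\top W_e^\circ v|\le1$, so by (1), replacing $W_e^\circ$ by $W_e$ costs at most $\theta/2$. This proves (2).

**Conclusion.** By (2) and Lemma 3.4, the corresponding output has expected correlation at least $c\theta/4$. The correlation never exceeds $1$, so it is at least $c\theta/8$ with probability at least $c\theta/8$. The conditioning on Step 1 costs a further factor of $1/2$ in the probability. ∎

### Boosting

We finish with a form of agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010).

*Proof of Theorem 3.2.* Set $\gamma=\epsilon/(2\Lambda)$, and choose a power of two $\tau\in[c\theta/16,c\theta/8]$. Maintain a table $F:V^3\to[-1,1]$, initially zero. Let $\operatorname{sign}(0)=1$. In each round, relabel the samples by $r=(\ell-F(e))/2$ and proceed as follows.

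1. Run the algorithm of Lemma 3.6 independently $O(\theta^{-1}\log(1/(\tau\delta)))$ times. Collect its outputs together with the function $-\operatorname{sign}F$.
2. Using fresh samples, estimate $\mathbb E[rg]$ within $\tau/4$ for every collected $g$.
3. If some estimate is at least $3\tau/4$, replace $F$ by $F+\tau g$, truncated to $[-1,1]$. Otherwise stop and output $\operatorname{sign}F$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following hold in each of the first $\tau^{-2}+1$ rounds. All estimates are accurate. Moreover, if some atom has $|\mathbb E[r\varphi]|\ge\gamma$, then some collected function has $\mathbb E[rg]\ge\tau$. We cap the algorithm at this many rounds and assume this event.

An update has $\mathbb E[rg]\ge\tau/2$, and truncation cannot increase $(\ell-F)^2$. So the update changes $\mathbb E(\ell-F)^2$ by at most $-4\tau\,\mathbb E[rg]+\tau^2\le-\tau^2$. This quantity starts at $1$, so the algorithm stops before exceeding the cap.

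When it stops, every collected function has correlation below $\tau$. Hence every atom has $|\mathbb E[r\varphi]|<\gamma$, and every $h$ in the class has $\mathbb E[rh]\le\Lambda\gamma=\epsilon/2$. Also $\mathbb E[r\operatorname{sign}F]\ge-\tau\ge-\epsilon/2$. Using $\ell=F+2r$,
$$\mathbb E[\ell\operatorname{sign}F]\ge\mathbb E|F|-\epsilon\ge\mathbb E[Fh]-\epsilon\ge\mathbb E[\ell h]-2\epsilon .$$
This says that $\mathrm{err}(\operatorname{sign}F)\le\mathrm{err}(h)+\epsilon$. The sample and time bounds follow from the values of $t$ and $\theta$. ∎

## 4 Extensions

**Well-separated samples.** For $0<\alpha\le1$, say that $\rho$ *separates* a sample if its distance to the negative candidate exceeds $1+\alpha$ times its distance to the positive one. Let $\epsilon^*_\alpha$ be the least probability, over $\rho$ in the class, that a sample is not separated. The next result allows any aspect ratio and depends only polylogarithmically on $1/\alpha$.

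**Theorem 4.1.** *For tree metrics, and for $\ell_1$ and $\ell_\infty$ in fixed dimension, error $\epsilon_\alpha^*+\epsilon$ can be achieved with probability $1-\delta$ from*
$$n^{3/2}\cdot\mathrm{poly}(\log(n/\alpha),1/\epsilon)\cdot\log(2/\delta)$$
*samples, in time polynomial in this number.*

*Proof.* Use the nonnegative decomposition of Lemma 2.3. On each pair of pieces, $\rho(x,y)=u_1+u_2$ and $\rho(x,z)=u_3+u_4$, where each $u_i\ge0$ depends on a single point. Let $k_i=\lfloor\log_2u_i\rfloor$. If $u_i=0$, let $k_i$ be a fixed integer below all other exponents that occur. Put $k=\max_ik_i$ and $B=\lceil\log_2(4/\alpha)\rceil$.

Let $h'$ compare the two sums after replacing each $u_i$ by $\lfloor2^{B-k}u_i\rfloor$. On a separated sample the original sums differ by at least $\alpha2^{k-1}$, so the scaled sums differ by at least $2$. Rounding lowers each sum by less than $2$. Thus $h'$ is correct on every separated sample.

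Partition further by the offsets $o_i=\min(k-k_i,B+1)$. There are at most $(B+2)^4$ offset vectors. Each is specified by at most six comparisons between functions of single points, so its indicator has weight at most $L^6$. Given the offsets, the rounded value equals $\lfloor2^{B-o_i-k_i}u_i\rfloor<2^{B+1}$ and depends on one point. As in Corollary 3.3, $h'\in\mathcal H_{\Lambda',B+1}$ with $\Lambda'=2J^2(B+2)^4L^{2K+6}+1$. Apply Theorem 3.2. ∎

**Extension to $k$ negative samples.** In the realizable case, our upper bounds hold with $k$ negatives at an extra factor of $\mathrm{poly}(k)$. Turn each sample into a triplet by keeping the positive and one uniformly chosen negative, in random order. Learn these triplets to error $\epsilon/(2k)$. Predict the candidate that beats every other candidate in both orders, if there is one. A union bound over the $2k$ comparisons involving the positive bounds the error by $\epsilon$.

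**Quadruplets and high dimension.** The next two results, proved in Appendix A, show that the savings depend both on the shared anchor and on the low dimension.

**Theorem 4.2.** *Under Assumption 2.7 with $k=4$, Theorem 3.1 holds for quadruplets with $O(n^{2-\beta})$ in place of $O(n^{3/2-\beta})$.*

**Theorem 4.3.** *Under Assumption 2.7, for every $\beta>0$, learning $\ell_1$- or $\ell_2$-distances in dimension $\lceil n^\beta\rceil$ with $\epsilon=\delta=0.1$ is impossible in polynomial time from $n^2/90$ triplets.*

**Sparse halfspaces.** A vector in $\{0,\pm1\}^n$ with at most three nonzero entries can be written as a triple over a set of size $2n+1$. Every halfspace on such vectors then lies in $\mathcal H_3$. Theorem 3.2 improves the $\tilde O(n^2)$ bound of Daniely et al. (2013) to $\tilde O(n^{5/3})$ for arbitrary weights. It attains their conjectured exponent $3/2$ for weights with polylogarithmically many bits.

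## 5 Conclusion

For $\ell_1$, $\ell_\infty$ and tree distances, low-dimensional structure reduces the number of triplets that an efficient learner needs under every distribution. With polylogarithmic precision the optimal agnostic exponent is $3/2$ for triplets and $2$ for quadruplets, assuming noisy XOR is hard.

Several questions remain open. For arbitrary real coordinates there is a gap between $3/2$ and $5/3$. Our lower bounds concern the agnostic case, and we do not determine the optimal realizable exponent. Finally, we do not know a subquadratic polynomial-time learner for the Euclidean plane.

## A Missing Lower Bounds

*Proof of Theorems 3.1 and 4.2.* Let $k\in\{3,4\}$ and $V=[k]\times[M]\times\{\pm1\}$. Given a clause $(i_1,\dots,i_k,s)$, choose uniform signs $u_1,\dots,u_k$. Output the tuple of points $(j,i_j,u_j)$, for $j\in[k]$, with label $\ell=-s\prod_ju_j$. In the null case the label is uniform and independent of the tuple.

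In the planted case, the signs $v_j=u_j\psi(i_j)$ are independent and uniform, and $v_j$ is a function of the $j$-th point. The label is $-\prod_jv_j$, flipped with probability $0.01$.

For $k=3$, place the three points at $-v_1$, $-10+2v_2$ and $10+2v_3$. Then
$$\rho(x,z)-\rho(x,y)=2(v_1+v_2+v_3).$$
The sign of this expression has correlation $1/2$ with $-v_1v_2v_3$.

For $k=4$, place the four points at $v_1$, $10-v_2$, $-v_3$ and $9+v_4$. Then
$$\rho(z,w)-\rho(x,y)=v_1+v_2+v_3+v_4-1.$$
Its sign has correlation $2(4-1)/16=3/8$ with $-v_1v_2v_3v_4$.

In both cases $\epsilon^*\le(1-0.98\cdot\frac38)/2<0.32$. Run the learner and test its output on one fresh sample. The test succeeds with probability $1/2$ in the null case, and with probability at least $0.9\cdot0.58>0.52$ in the planted case. Since $n=2kM$, a learner using $O(n^{k/2-\beta})$ samples contradicts Assumption 2.7.

The line embeds isometrically in every $\ell_p$-space. For tree metrics, attach each point to its position on the line by an edge of length $1$. This adds $2$ to both compared distances. ∎

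*Proof of Theorem 4.3.* Let $k$ be a large multiple of $4$, let $n'=M^{k/4}$, and let $n=3n'$. By interpolation, there is a polynomial $P$ of degree $D=O(\sqrt k)$ with $P(\sum_jv_j)=\prod_jv_j$ for all signs $v_j$ with $|\sum_jv_j|\le10\sqrt k$. By Chebyshev's inequality, uniform signs satisfy this condition with probability at least $0.99$.

For fixed $\psi$, the value $P(\sum_j\psi(i_j))$ is a linear combination of indicators that prescribe at most $D$ of the indices. Recode these indicators, including the constant one, as signs. We obtain a feature vector $\phi\in\{\pm1\}^d$, independent of $\psi$, with $d\le2^kM^D\le n^\beta$ for large $k$ and $M$. We also obtain $w_\psi\in[-1,1]^d$ such that $\langle w_\psi,\phi\rangle$ is a positive multiple of the value of $P$. In both $\ell_1$ and $\ell_2$, the point $w_\psi$ is closer to $\phi$ than to $-\phi$ exactly when $\langle w_\psi,\phi\rangle>0$.

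Given $n'$ challenge clauses, create $n'$ anchors and two candidates $y_j,z_j$ for each clause $j$. For a uniformly chosen anchor $x^*$, label $(x^*,y_j,z_j)$ by the sign of clause $j$. For every other anchor, generate planted labels on the same index tuples, using a fresh secret and fresh noise. Run the learner on the uniform distribution over these $n'^2$ labeled triplets. Test its output on $(x^*,y_j,z_j)$ for a uniform $j$.

In the planted case, the embedding above has expected error at most $0.02+o(1)$. The learner therefore has expected error at most $0.22+o(1)$. Since $x^*$ is independent of the label table, the test fails with at most this probability.

In the null case, the tested triplet is among the $n^2/90=n'^2/10$ training samples with probability at most $0.1$. Otherwise its label is independent of the learner's output. So the test fails with probability at least $0.45$, contradicting Assumption 2.7. ∎

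## B Piecewise Additive Distances

*Proof of Lemma 2.3.* After removing unused branches and suppressing unused vertices of degree two, the tree has at most $2n$ vertices. Start with the whole tree at level $0$. Pass to the next level by deleting a centroid from each component. There are $O(\log n)$ levels.

Let $p_j(x)=q_j(x)>0$ be the index of the level-$j$ component containing $x$. If $x$ has already been deleted, set $p_j(x)=-1$ and $q_j(x)=-2$. Each pair $(x,y)$ has a last level $j$ with $p_j(x)=q_j(y)$. Define the pieces by this level and by the sign of $p_{j+1}(x)-q_{j+1}(y)$. Each piece takes three comparisons.

On such a piece, the path from $x$ to $y$ passes through the centroid of their common component. Hence $\rho(x,y)=a_j(x)+a_j(y)$, where $a_j\ge0$ is the distance from a point to the centroid of its level-$j$ component.

The $\ell_1$-distance is a sum of $d$ line metrics, and the $\ell_\infty$-distance is their maximum. Take the common refinement of the $d$ partitions. For the maximum, also specify the first maximizing coordinate. This takes $d-1$ further comparisons, because an inequality between two additive functions is a comparison. Finally, all $a_j,b_j$ are sums of path lengths, which gives the bound on the number of bits. ∎

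Corollary 3.3 also applies to the following distances.

- **Polyhedral norms.** A norm whose unit ball has $2f$ facets is the maximum of $f$ absolute values of linear forms. It therefore embeds in $\ell_\infty^f$.
- **Graphs of treewidth $w$ on $V$.** Assign each vertex to a bag containing it, and apply the centroid construction to the decomposition tree. On each piece, every path between the two vertices meets the centroid bag. Their distance is thus a minimum of at most $w+1$ additive functions, so it is $(O((w+1)\log n),w+3)$-additive.
- **ReLU networks.** Suppose $\rho(x,y)$ is computed from $(f(x),f(y))$ by a network with $U$ units, where both $f$ and the network weights are unknown. Each activation pattern is specified by $U$ affine inequalities, and the output is affine on it. So $\rho$ is $(2^U,U)$-additive.
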